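# Wait Delay of ARQ and Two-Attempt HARQ for Arbitrary Round-Trip Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent delay analyses of 5G retransmission schemes bound the time that a packet waits for its first transmission by the corresponding time under immediate feedback. We ask how much waiting the feedback latency removes. We consider Bernoulli($f$) arrivals, an unlimited buffer, error-free feedback, priority for retransmissions, and a round-trip time of $R$ slots. For stable persistent ARQ with independent errors of probability $p$, and for fixed $f$ and $p$, the probability of waiting at least $j$ slots is $\sigma^j+\gamma^R(p/(1-f))^j$, up to a factor subexponential in $\min(j,R)$. The constants $\sigma<p/(1-f)$ and $\gamma<1$ are explicit. For loads $\rho\ge 1/2$ we also bound the mean wait from both sides, uniformly in $f$, $p$ and $R$. For long round trips, the factor $n=1/(1-p)$ of the immediate-feedback mean is replaced, up to absolute constants, by $(1+\log\min\{n,1/(1-\rho)\})^{3/2}$. For stable HARQ with two attempts, in contrast, the law of the wait does not depend on $R$.

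## I. Introduction

Low-latency services in 5G rely on automatic repeat request (ARQ) and hybrid ARQ (HARQ) to repair decoding failures. The outcome of a transmission reaches the sender only after a round-trip time (RTT) of several slots, or hundreds of slots on a satellite link. The sender fills this gap with other packets. Several retransmission processes then run in parallel, and a new packet must wait for a slot that none of them claims.

The delay violation probability (DVP) is determined by this wait delay and by the service delay that follows it. The service delay has an elementary law. The wait delay is harder, because the state of the sender contains one bit for each slot of the RTT. Moothedath et al. [1] therefore use the wait of the immediate feedback (IF) system, whose RTT is one slot, as an upper bound for every RTT. In this work we ask what that bound leaves out: *how much waiting does feedback latency remove?*

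### A. Related Work

The ARQ model of [1] is the transmitter queue of selective-repeat ARQ. Konheim [3] and Anagnostou and Protonotarios [4] analysed it exactly, and Badia et al. [5] treated Markov channels. These solutions use state spaces that grow exponentially with the RTT. The closed forms in [4] and [6] use the "ideal" approximation, which decouples the queue from earlier transmissions. The argument for the IF bound in [1] makes a similar independence assumption. The follow-up [2] adds control signalling, but still computes the wait as if the attempts of a packet were consecutive. We know of no earlier result that gives the order of the tail or of the mean as a function of the RTT.

Our study of the mean uses upright matching, whose $\log^{3/4}$ law is due to Shor [7], Leighton and Shor [8], and Rhee and Talagrand [9]; see also [10]. Bender et al. [11] expressed the cost of linear probing with deletions through monotone paths. Braverman and Kuszmaul [12] deduced an amortised insertion time of $\Theta(x\log^{3/2}x)$ at load $1-1/x$ for tables that are rebuilt periodically. Lemma 5 below is a stationary, discounted analogue of the path formula of [11], and Lemma 7 adapts the constructions of [7] and [12]. The dependence on the error rate and on the RTT has no counterpart in those works. Our HARQ result uses the reversibility argument of Hsu and Burke [13].

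### B. Contributions

All results concern the stationary model of Section II.

1. For persistent ARQ with any fixed stable $(f,p)$, we find the tail of the wait delay for all RTTs, up to a subexponential factor (Theorem 1). It has two exponents, both explicit. The IF bound is too large by a factor exponential in $\min(j,R)$.
2. For persistent ARQ at load $\rho\ge1/2$, we give two-sided bounds on the mean wait with absolute constants (Theorem 2). The IF mean has the right order if $R\le(1-\rho)^{-2}$. For much longer RTTs it is too large by a factor that is unbounded as $p\to1$.
3. For HARQ with two attempts, we show that the IF law of the wait is exact for every RTT, and obtain the exact DVP (Theorem 3).

Section II gives the model. Sections III and IV treat the tail and the mean for ARQ, and Section V treats HARQ. Section VI evaluates the exponents, and Section VII concludes.

## II. System Model and Problem Statement

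### A. System Model

One packet can be sent in each slot. With decoding delay $\zeta$ and feedback delay $\delta$, the RTT is $R=1+\zeta+\delta$ slots. A packet that fails in slot $t-R$ is resent in slot $t$, and we call $t-R$ the *predecessor* of $t$. The other slots serve new packets in order of arrival, and a packet may be sent in its arrival slot. Feedback is error-free. The buffer and the number of parallel processes are unlimited.

For persistent ARQ, let $A_t\sim\mathrm{Bernoulli}(f)$ and $E_t\sim\mathrm{Bernoulli}(p)$, $t\in\mathbb Z$, be independent, with $f,p>0$ and $f+p<1$. Here $A_t$ marks an arrival, and $E_t$ marks the failure of the transmission in slot $t-R$, if there was one. Let $B_t=1-Y_t$ indicate that slot $t$ is busy, so that $F_t=B_{t-R}E_t$ marks a retransmission. The number $Q_t$ of packets not yet sent at the end of slot $t$ satisfies

$$Q_t=Q_{t-1}+A_t+F_t-1+Y_t,\qquad Y_t=\mathbf 1\{Q_{t-1}+A_t+F_t=0\}.\tag{1}$$

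We write

$$q=1-p,\quad n=\frac1q,\quad \rho=\frac fq,\quad \varepsilon=1-\rho,\quad \Delta=q\varepsilon=1-f-p,\quad \lambda=\frac p{1-f}.$$

The stationary system is the increasing limit of systems started empty at earlier and earlier times. It is dominated by the queue with $F_t=E_t$, whose drift is $-\Delta$, so its queue length has finite moments. By construction, $Q_t$ and $B_t$ are nondecreasing functions of the variables $A$ and $E$. Taking means in (1) gives $\mathbb EY_t=\varepsilon$.

### B. Problem Statement

Let $t+W_t$ be the first slot from $t$ onwards that is not used by a packet that arrived before $t$. A packet arriving in slot $t$ waits $W_t$ slots, and $W_t$ does not depend on $A_t,A_{t+1},\dots$. Thus $W=W_0$ has the law of the wait delay. Our goal is to find how this law depends on $R$.

We have $Q_t\ge y$ exactly when the $y$th most recent arrival is still waiting. This gives the distributional Little's law [14]:

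$$\mathbb P(Q\ge y)=f\sum_{j\ge0}\mathbb P(W>j)\,\mathbb P(\mathrm{Bin}(j,f)=y-1),\qquad y\ge1.\tag{2}$$

Equivalently, $\mathbb Ez^Q=\mathbb E(1-f+fz)^W$. In particular, $\mathbb EQ=f\,\mathbb EW$.

#### Warm-up: the IF bound

We first prove the bound used in [1] without an independence assumption.

**Lemma 1.** For every $R\ge1$ and $j\ge0$,

$$\mathbb P(W>j)\le\rho\lambda^{j+1},\qquad \frac{\rho p}{\varepsilon}\le\mathbb EW\le\frac{n\rho p}{\varepsilon}.$$

*Proof.* Let $j\ge1$ and $r_j=\mathbb P(W=j)$. From $W_t=j$, the wait falls to $j-1$ if $A_t=0$, and does not fall otherwise. By stationarity, $\mathbb P(W_t<j\le W_{t+1})=(1-f)r_j$. Hence the event $\{W_t\le j\le W_{t+1}\}$ has probability $r_j$.

This event is determined by the slots up to $t+j$. On it, $W_{t+1}>j$ requires $E_{t+j+1}=1$. So $(1-f)r_{j+1}\le pr_j$. A slot is idle exactly when $W_t=A_t=0$, which gives $\mathbb P(W>0)=\rho\lambda$. Both upper bounds follow.

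For the lower bound, move $Y_t$ to the left of (1), square, and use $Q_tY_t=0$. This gives

$$\Delta\,\mathbb EQ+p\,\mathbb E[Q_{t-1}Y_{t-R}]=fp\rho.$$

Increasing functions of independent variables are positively correlated [15], so $\mathbb E[Q_{t-1}Y_{t-R}]\le\varepsilon\,\mathbb EQ$. Finally, $\Delta+p\varepsilon=\varepsilon$. ∎

The upper bounds are the exact values for $R=1$.

## III. ARQ: Tail of the Wait Delay

In this section, $c$ and $C$ are positive constants that depend only on $f$ and $p$.

### A. Queueing Model

Define

$$a(s)=1-f+fs,\qquad b(s)=1-p+ps,\qquad m(s)=\frac{a(s)b(s)}s,\qquad u=\frac{(1-f)q}{fp}.$$

Then $m<1$ on $(1,u)$, $m(u)=1$, $a(u)=1/\lambda$ and $b(u)=1/\rho$. If packets could share slots and never waited, the number of packets in a slot would have generating function

$$\Pi(s)=\prod_{k\ge0}\bigl(1+fp^k(s-1)\bigr)=a(s)\,\Pi(b(s)).$$

Put

$$g(s)=\frac{\Pi(s)}s,\qquad \beta(s)=\frac{s\Pi'(s)}{\Pi(s)}=\sum_{k\ge0}\frac{fp^ks}{1+fp^k(s-1)}.$$

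The function $\beta$ is strictly increasing, and $\beta(1)=\rho$. The series gives $\beta(1/\rho)<1$ and $\beta(u)\ge q+(p+\Delta)/(1+\Delta)>1$. Hence $g$ has a unique minimiser $s_*$ on $[1,\infty)$, with

$$\beta(s_*)=1,\qquad 1/\rho<s_*<u.$$

For $v\ge u$, put

$$\hat v=\min\{b(v),s_*\},\qquad \chi(v)=m(v)g(\hat v).$$

With $\alpha(v)=fv/a(v)$ and $\psi(v)=pv/b(v)$, differentiation gives $\beta(s)=\alpha(s)+\psi(s)\beta(b(s))$ and

$$\theta(v):=\frac{d\log\chi(v)}{d\log a(v)}=1-\frac{1-\psi(v)\beta(\hat v)}{\alpha(v)}.\tag{3}$$

The function $\theta$ is increasing and less than 1, and $\theta(u)=(\beta(u)-1)/\alpha(u)>0$. Also $\chi(u)=g(1/\rho)<1$. So there is a unique $w>u$ with $\chi(w)=1$. The two constants of our result are

$$\sigma=\frac1{a(w)}<\lambda,\qquad \gamma=\chi(u)=\rho\prod_{k\ge0}\bigl(1+\Delta p^k\bigr)<1.\tag{4}$$

The next lemma shows that, after a whole round trip has been busy, the wait grows as it does under IF. Let $\mathcal S_t$ be the event that the $R$ slots just before slot $t+W_t$ are busy.

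**Lemma 2.** For $j\ge i\ge0$, $\ \mathbb P(W_t\ge j,\mathcal S_t)\ge f\lambda^{j-i}\,\mathbb P(W_t\ge i,\mathcal S_t)$.

*Proof.* Let $r_j=\mathbb P(W_t=j,\mathcal S_t)$ and $T_j=\sum_{i\le j}r_ip^{j-i}$. On $\mathcal S_t$, and for $j\ge1$, each of the following disjoint events implies $W_{t+1}\ge j$ and $\mathcal S_{t+1}$:

- $A_t=0$ and $W_t>j$;
- $A_t=1$ and $W_t\ge j$;
- $A_t=1$, $W_t=i<j$ and $E_{t+i+1}=\dots=E_{t+j}=1$.

Stationarity gives $(1-f)r_j\ge fpT_{j-1}$. Therefore $T_j=r_j+pT_{j-1}\ge\lambda T_{j-1}$, and $r_{i+k}\ge f\lambda^kr_i$ for all $i,k\ge0$. Summing over a tail of indices proves the claim. ∎

Next we show that long, nearly full stretches of slots are rare. Let $I(x)$ be the number of idle slots among $x$ consecutive slots, and let $G(x,s)=\mathbb E\,s^{-I(x)}$.

**Lemma 3.** For $1\le x\le R$ and $s\ge1$, $\ G(x,s)\le C\,g(\min\{s,s_*\})^x$.

*Proof.* $G$ is nonincreasing in both arguments, so assume $s\le s_*$. Put $X_t=A_t+F_t-1$. Given the past, $s^{X_t}$ has mean $m(s)b(s)^{-Y_{t-R}}$. Summing (1) over slots $1,\dots,x$ gives $-I(x)\le Q_0+X_1+\dots+X_x$. By convexity,

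$$s^{Q_0}\le1+\frac{s-1}{s_*-1}\,s_*^{Q_0}\mathbf 1\{Q_0\ge1\}.$$

Multiply by $s^{X_1+\dots+X_x}$ and take means. Since $x\le R$, the first term gives $m(s)^xG(x,b(s))$.

Split the second term according to the last time $-k$, $k\ge1$, at which $Q$ was zero. On this event, slots $1-k,\dots,0$ are busy and $Q_0=X_{1-k}+\dots+X_0$. Also $F_t=E_t$ for $R-k<t\le x$. Make these substitutions, drop the indicator, and condition on the slots up to $-k$. The remaining factors are then independent, and the predecessors of the first $\min(k+x,R)\ge x$ slots are known. Since $b(s_*)\ge b(s)$, the mean of $s_*^{Q_0}s^{X_1+\dots+X_x}$ on this event is at most $m(s_*)^km(s)^xG(x,b(s))$.

As $m(s_*)<1$, summing over $k$ gives

$$G(x,s)\le\bigl(1+C(s-1)\bigr)\,m(s)^x\,G(x,b(s)).$$

Iterate along $s_k=1+p^k(s-1)$. The prefactors have a bounded product, $G\le1$, and $\prod_km(s_k)=g(s)$. ∎

### B. Wait Delay

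The lower bound comes from congestion that builds up at the same position in successive round trips.

**Lemma 4.** Let $v\in\{u,w\}$, $\theta=\theta(v)$ and $1\le\ell\le R$. Then

$$\mathbb P(W_t\ge\lfloor\theta\ell\rfloor)\ge e^{-C\log^2(2+\ell)}\bigl(\chi(v)\,a(v)^{-\theta}\bigr)^\ell.$$

If $\ell=R$, the bound also holds for the intersection of this event with $\mathcal S_t$.

*Proof.* Put $v_0=v$, $v_1=\hat v$ and $v_{k+1}=b(v_k)$ for $k\ge1$. Let $\alpha_k,\psi_k,\beta_k$ be the values of $\alpha,\psi,\beta$ at $v_k$. For $k\ge1$ we have $\beta_k=\alpha_k+\psi_k\beta_{k+1}\le1$. Let $x=\lceil(1-\theta)\ell\rceil$. Choose $K=O(\log(2+\ell))$ with $p^{K-1}s_*\le1/\ell$.

*The event.* Row $k$ consists of slots $-kR+1,\dots,-kR+\ell$. Each row has two lists. The first holds its variables $A_t$. The second holds its variables $E_t$ with a busy predecessor, in order, padded with independent Bernoulli($p$) variables. Given all slots before the row, the two lists are independent and i.i.d. For $0\le k<K$ we require:

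- each prefix of length $i\le\ell$ of the first list has at least $\alpha_ki$ ones (in row 0, only for $i\le x$);
- each prefix of length $i\le\lceil\beta_{k+1}\ell\rceil$ of the second list has at least $\psi_ki$ ones.

*The event forces a long wait.* Define $\beta'_K=0$ and $\beta'_k=\alpha_k+\psi_k\beta'_{k+1}\le\beta_k$. We claim that, for $1\le k\le K$, the first $y$ slots of row $k$ contain at least $\beta'_ky$ busy slots, for all $y\le\ell$.

If this holds for row $k+1$, the first $y$ slots of row $k$ receive at least $\beta'_ky$ arrivals and retransmissions. Let $y'$ be the last idle slot among them, with $y'=0$ if there is none. Everything received by $y'$ has been sent by then. The busy count is thus at least $\beta'_ky'+y-y'\ge\beta'_ky$, which proves the claim.

Now $\beta_1-\beta'_1=\psi_1\cdots\psi_{K-1}\beta_K\le p^{K-1}s_*\le1/\ell$. By (3), the arrivals in the first $\min(x,y)$ slots of row 0 and the retransmissions in its first $y$ slots number at least

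$$\alpha_0\min(x,y)+\psi_0(\beta_1y-1)>y-1.$$

So every slot of row 0 is used by a packet that arrived by slot $x$. Hence $W_{x+1}\ge\ell-x=\lfloor\theta\ell\rfloor$, and $\mathcal S_{x+1}$ holds if $\ell=R$.

*Its probability.* Any binary string of length $L$ with $\lceil zL\rceil$ ones has a cyclic shift whose prefixes all have density at least $z$. For Bernoulli($r$) trials, the prefix condition therefore has probability at least $c(L+1)^{-2}e^{-L\,\mathrm{kl}(z,r)}$. Here $\mathrm{kl}$ is the binary relative entropy, and $c$ is uniform because our values of $z$ lie in a compact subset of $(0,1)$. The $2K$ prefactors and the rounding cost $e^{-C\log^2(2+\ell)}$.

We have $\mathrm{kl}(\alpha_k,f)=\alpha_k\log v_k-\log a(v_k)$ and $\mathrm{kl}(\psi_k,p)=\psi_k\log v_k-\log b(v_k)$. Per slot, the rows $k\ge1$ cost at most the telescoping sum

$$\sum_{k\ge1}\bigl[\mathrm{kl}(\alpha_k,f)+\beta_{k+1}\mathrm{kl}(\psi_k,p)\bigr]=\beta_1\log\hat v-\log\Pi(\hat v).$$

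By (3), row 0 costs $\log v-(1-\theta)\log a(v)-\beta_1\log b(v)$. Either $\hat v=b(v)$ or $\beta_1=1$. In both cases the total is $\theta\log a(v)-\log\chi(v)$. ∎

**Theorem 1.** Consider persistent ARQ with fixed $f,p>0$ and $f+p<1$. Let $\sigma$ and $\gamma$ be given by (4). There is $C=C(f,p)$ such that, for all $R\ge1$ and $j\ge0$,

$$e^{-C\log^2(2+\min(j,R))}\ \le\ \frac{\mathbb P(W\ge j)}{\sigma^j+\gamma^R\lambda^j}\ \le\ C\,(1+\min(j,R)).$$

*Proof.* The case $j=0$ is trivial, so let $j\ge1$.

*Upper bound.* Suppose $W_1\ge j$. Let $-k\le0$ be the last zero of $Q$ up to time 0, and let $\ell=k+j$. The $\ell$ slots $1-k,\dots,j$ are busy, and

$$\sum_{t=1-k}^0A_t+\sum_{t=1-k}^j(F_t-1)\ge0.$$

After the first $R$ of these slots, $F_t=E_t$. Let $Z_\ell$ be the left side with this substitution. Then $\mathbb P(W\ge j)\le\sum_{\ell\ge j}\mathbb P(Z_\ell\ge0)$.

If $i$ of the first $\min(\ell,R)$ predecessors are idle, $Z_\ell$ has the law of $\mathrm{Bin}(\ell-j,f)+\mathrm{Bin}(\ell-i,p)-\ell$, with independent terms. Hence

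$$\mathbb E\,v^{Z_\ell}=a(v)^{-j}\,m(v)^\ell\,G(\min(\ell,R),b(v)).\tag{5}$$

For $\ell<R$ and $v\ge u$, Lemma 3 gives $\mathbb P(Z_\ell\ge0)\le Ca(v)^{-j}\chi(v)^\ell$. With $v=w$, these terms sum to at most $CR\sigma^j$. With $v=w-(w-u)/j$, we have $a(v)^{-j}\le C\sigma^j$ and $\chi(v)\le e^{-c/j}$, so they sum to at most $Cj\sigma^j$.

Let $\ell_0=\max(j,R)$. Then $Z_{\ell_0+k}$ has the law of $Z_{\ell_0}+S_k$, where $S$ is an independent random walk with steps $A+E-1$. This walk visits the integer $z$ on average $\min(1,u^{-z})/\Delta$ times. So $\sum_k\mathbb P(S_k\ge y)\le Cu^{-y}$ for every integer $y$. By (5) and Lemma 3,

$$\sum_{\ell\ge\ell_0}\mathbb P(Z_\ell\ge0)\le C\,\mathbb E\,u^{Z_{\ell_0}}\le C\gamma^R\lambda^j.$$

*Lower bound.* The two terms of the denominator are equal at

$$j_*=R\,\frac{\log(1/\gamma)}{\log(\lambda/\sigma)}.$$

By (3), $j_*/R$ is an average of $\theta$ over $[u,w]$, so $\theta(u)R\le j_*\le\theta(w)R$.

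If $j\le j_*$, the term $\sigma^j$ is the larger one. Apply Lemma 4 with $v=w$ and $\ell=\lceil j/\theta(w)\rceil\le R$.

If $j>j_*$, apply Lemma 4 with $v=u$ and $\ell=R$, and then Lemma 2 with $i=\lfloor\theta(u)R\rfloor$. This gives the term $\gamma^R\lambda^j$. In both cases $\ell\le C\min(j,R)$. ∎

The exponent $\sigma$ has two regimes. If $b(w)\le s_*$, then $w$ solves $\Pi(w)=w$. Otherwise $w$ is the larger root of the quadratic equation $g(s_*)a(w)b(w)=w$. In the second regime $\beta_1=1$, so the event of Lemma 4 already saturates the channel one round trip before the long wait. Near capacity, the change occurs at $p=1/2$.

**Corollary 1.** For fixed $p$ and $\rho\to1$, we have $\log\gamma\sim-\varepsilon^2/(1+p)$ and

$$\frac{\log\sigma}{\log\lambda}\to\begin{cases}1+p,&p\le1/2,\\[2pt] \dfrac12+\dfrac1{\sqrt{2(1-p)}},&p\ge1/2.\end{cases}$$

*Proof.* Put $s=1+\varepsilon y$. Locally uniformly in $y\ge0$,

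$$\varepsilon^{-2}\log m(s)\to q(py^2-y),\qquad \varepsilon^{-2}\log g(s)\to\frac{py^2}{1+p}-y.$$

The points $1/\rho$, $s_*$ and $u$ correspond in the limit to $y=1$, $(1+p)/(2p)$ and $1/p$. The first claim follows from $\gamma=g(1/\rho)$.

Let $w$ correspond to $y=r/p$, so that $r$ is the limit sought. The equation $\chi(w)=1$ becomes $r=1+p$ if $r\le(1+p)/(2p)$, and $q(r^2-r)=(1+p)/4$ otherwise. ∎

The theorem also determines the backlog. Since (2) maps the tail $a(v)^{-j-1}$ to $v^{-y}$, the probability $\mathbb P(Q\ge y)$ is within a factor $e^{C\log^2(2+R)}$ of $w^{-y}+\gamma^Ru^{-y}$.

## IV. ARQ: Mean Wait Delay

The constant of Theorem 1 is not uniform as $\rho\to1$ or $p\to1$, so the mean needs a different argument. In this section $c$ and $C$ are absolute positive constants, and $\rho\ge1/2$.

### A. Queueing Model

A *path* is an integer sequence $0\le x_0\le x_1\le\cdots$ with $\sum_kp^kx_k<\infty$. For a bounded sequence $\eta$, let

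$$\Psi_\eta(x)=\sum_{k\ge0}p^k\sum_{i=0}^{x_k-1}(\eta_{kR+i}-\Delta).$$

We view $\eta_{kR+i}$ as the cell in row $k$ and column $i$. A path covers a *staircase* of cells. Any strip of at most $R$ consecutive columns holds distinct terms of $\eta$.

**Lemma 5.** Let $\xi_i=A_{-i}-f+B_{-i-R}(E_{-i}-p)$. Almost surely, $\max_x\Psi_\xi(x)=\sum_{k\ge0}p^kQ_{-kR}$. In particular,

$$\rho\,\mathbb EW=\mathbb E\max_x\Psi_\xi(x).$$

*Proof.* Equation (1) reads $Q_t-Q_{t-1}=\xi_{-t}-\Delta+Y_t-pY_{t-R}$. Summing it, with $x_{-1}=0$, gives

$$\Psi_\xi(x)=\sum_{k\ge0}p^k\Bigl(Q_{-kR}-Q_{-kR-x_k}-\sum_{i=x_{k-1}}^{x_k-1}Y_{-kR-i}\Bigr).$$

The subtracted terms are nonnegative. They vanish if $x_k$ is the least $x\ge x_{k-1}$ with $Q_{-kR-x}=0$, because $Y_t=1$ implies $Q_t=0$.

It remains to check that this sequence is a path. The distance from time $-i$ back to the last zero of $Q$ has finite mean, by comparison with the dominating queue. It is therefore $o(i)$ almost surely, so $x_k$ grows subexponentially. ∎

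Two consequences remove the dependence in $\xi$. First, $\mathbb E[\xi_i\mid A]=A_{-i}-f$. For any bounded path $x$ chosen as a function of the arrivals,

$$\rho\,\mathbb EW\ge\mathbb E\,\Psi_{(A_{-i}-f)}(x).\tag{6}$$

Second, let $\tilde E_t=E_t$ when $B_{t-R}=1$, and let $\tilde E_t$ be a fresh Bernoulli($p$) variable otherwise. Let $A',E'$ be independent copies of $A,E$, and put $\eta_i=A_{-i}-A'_{-i}+\tilde E_{-i}-E'_{-i}$. The $\eta_i$ are i.i.d., symmetric and integer valued, with $|\eta_i|\le2$ and $\mathbb E\eta_i^2\le4q$. Since $\mathbb E[\eta_i\mid A,E]=\xi_i$, Jensen's inequality gives

$$\rho\,\mathbb EW\le\mathbb E\sup_x\Psi_\eta(x).\tag{7}$$

### B. Wait Delay

We use three facts.

*Contraction.* For independent symmetric cells, the expected maximum of a weighted sum over staircases is nondecreasing in each nonnegative weight. This holds because it is convex and even in that weight.

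*Concentration.* If $\Phi$ is $L_i$-Lipschitz in $\eta_i$, its martingale differences are bounded by $4L_i$ and have conditional variances at most $4qL_i^2$. Hence

$$\mathbb E\,e^{\tau(\Phi-\mathbb E\Phi)}\le\exp\Bigl(4q\tau^2\sum_iL_i^2\Bigr),\qquad0\le\tau\le\frac1{4\max_iL_i}.\tag{8}$$

*Upright matching* [8]–[10]. Place $k$ independent uniform points in a rectangle, with independent uniform signs. Match as many minus points as possible to plus points above and to their right. The expected number of unmatched points is at most $C\sqrt k\log^{3/4}(2+k)$. The signed sum over any set closed under moving down or left is at most the number of unmatched points.

**Lemma 6.** Let $H$ be the largest staircase sum in an array of independent copies of $\eta_0$ with $N$ rows and $h$ columns. With $z^2=qNh$,

$$\mathbb EH\le Cz\log^{3/4}(2+\min(N,z^2)).$$

*Proof.* First consider an array of $L$ independent cells, each equal to $+1$ or $-1$ with probability $r/2$ each, and to $0$ otherwise. We claim that its largest staircase sum has mean at most

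$$C\sqrt{rL}\,\log^{3/4}(2+rL).\tag{9}$$

For a Poisson($r$) number of signed points in each cell, this follows from upright matching after a reflection. By contraction we may keep only the cells with exactly one point. Their density is at least $r/3$. Splitting the nonzero cells of the original array at random into three classes proves (9).

If $z\le N$, apply contraction and (9), using $|\eta_0|\le2$ and $\mathbb P(\eta_0\ne0)\le4q$.

If $z>N$, group the columns into at most $N$ blocks of width at most $2h/N$. Consider one block of one row. Let $Z$ be its sum and $Z^*$ its largest absolute partial sum. Doob's inequality and (8), with $\tau=N/(4z)$, give

$$\mathbb P(Z^*>iz/N)\le4e^{-i/4},\qquad i\ge0.$$

A staircase ends in one block of each row, and there are at most $4^N$ such choices. An exponential moment bound over these choices shows that the partial blocks contribute at most $Cz$ in mean.

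For the full blocks, use $|Z|\le(z/N)\sum_{i\ge0}\mathbf 1\{|Z|>iz/N\}$. Apply contraction, and then (9) to each $i$, with $L\le N^2$ and $r\le4e^{-i/4}$. The sum is at most $Cz\log^{3/4}(2+N)$. ∎

**Lemma 7.** Consider an array with $N$ rows and $h$ columns. Its cells are independent centred Bernoulli($f$) variables, $f\le1/2$, multiplied by weights in $[1/4,1]$. Let $K\ge1$ be an integer, $L=2\lceil\sqrt K\rceil$, $\kappa=h/(NL)$ and $l_r=N8^{-r}$. Suppose that $l_K\ge4$, $\kappa l_K\ge8$ and $f\kappa l_K^2\ge32$. Then the largest staircase sum has mean at least $cK^{3/4}\sqrt{fNh}$.

*Proof.* We construct a nondecreasing function $y:[0,N]\to[0,h]$ and cover the first $\lfloor y(k)\rfloor$ cells of row $k$. Start with the straight line of slope $\kappa L$.

At level $r=0,\dots,K-1$, divide $[0,N]$ into intervals of length $l_r$. On each, $y$ is linear with slope $\kappa(L+Z)$ for an integer $Z$. Call the interval *active* if $|Z|<L$. Its *core* consists of the cells whose row $k$ lies in its middle half and whose column number, counted from 1, is within $\kappa l_r/8$ of $y(k)$. On each active interval, add to $y$ the tent with slopes $\pm\kappa$ if the core has a positive sum, and subtract it otherwise.

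The function stays nondecreasing and keeps its endpoints. Each level raises the average of $Z^2$ over $[0,N]$ by at most 1. So a fraction at least $1-K/L^2\ge3/4$ of the intervals is active at every level.

After the step, the core is at distance at least $\kappa l_r/8$ from the graph of $y$. All later graphs and cores stay within $\sum_{i>r}\kappa l_i/2=\kappa l_r/14$ of that graph. The cores are therefore disjoint, and each is finally covered exactly when its sum is positive. Cells that are never inspected have conditional mean zero.

A core has at least $\kappa l_r^2/32\ge1/f$ fresh cells. By its second and fourth moments, the positive part of its sum has conditional mean at least $c\,l_r\sqrt{f\kappa}$. Summing over intervals and levels gives $cKN\sqrt{f\kappa}\ge cK^{3/4}\sqrt{fNh}$. ∎

**Theorem 2.** Consider persistent ARQ with $0<p<1$ and $1/2\le\rho<1$. Let

$$\Lambda=\bigl(1+\log\min\{n,1/\varepsilon\}\bigr)^{3/2}.$$

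There are absolute constants $c,C>0$ such that, for every $R\ge1$,

$$c\,\frac p\varepsilon\Bigl(\Lambda+n\,e^{-C\varepsilon^2R}\Bigr)\ \le\ \mathbb EW\ \le\ C\,\frac p\varepsilon\Bigl(\Lambda+n\,e^{-c\varepsilon^2R}\Bigr).$$

*Proof.* Lemma 1 covers $n\le5$, so assume $n>5$. Then $p$ and $\rho$ are of constant order.

*Step 1: the lower bound $ne^{-C\varepsilon^2R}/\varepsilon$.* Take the constant path $x_k=x$, where $x$ is the least even integer above $2nR+40n/\varepsilon^2$. In (6) it has value

$$\Psi=\sum_i\omega_i(A_{-i}-f)-\varepsilon x,\qquad \omega_i=\sum_{k:\,kR\le i<kR+x}p^k.$$

Here $\omega_i\le n$ and $\sum_i\omega_i=nx$. Also $\omega_i\ge n/2$ for $x/2\le i<x$.

Raise the arrival probability on this last range to $f+8q\varepsilon\le5q$. Under the new law, $\Psi$ has mean at least $\varepsilon x$ and variance at most $5nx$. So $\Psi\ge\varepsilon x/2$ with probability at least $1/2$. The relative entropy of the change is at most $128q\varepsilon^2x\le C(1+\varepsilon^2R)$. Under the original law, the same event therefore has probability at least $ce^{-C\varepsilon^2R}$. Use the constant path on this event and the zero path otherwise. Since $\varepsilon x\ge40n/\varepsilon$, (6) gives the bound.

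*Step 2: the lower bound $\Lambda/\varepsilon$.* Put $\nu=\min\{n,1/\varepsilon\}$. By Lemma 1 we may assume that $\nu$ is large. By Step 1 and $\Lambda\le Cn$, we may assume that $\varepsilon^2R\ge1$. For a small constant $c_0$, put

$$K=\lfloor\tfrac12\log_8\nu\rfloor,\quad J=\lceil c_0K^{3/2}\rceil,\quad N=\lfloor n/J\rfloor,\quad h=\lfloor\varepsilon^{-2}\rfloor\le R.$$

Place $J$ boxes with $N$ rows and $h$ columns corner to corner, starting at the origin. Follow the best staircase in each box, and then keep the path constant at $Jh$.

In the boxes, $p^k\ge1/4$. The other conditions of Lemma 7 hold for large $\nu$, since $8^K\le\sqrt\nu$, $N\ge\nu/(2J)$, $h\ge\nu^2/2$ and $fN\ge1/(4J)$. The covered cells outside the boxes form a fixed set, so their noise has mean zero. The drift costs at most $\varepsilon Jh\le J/\varepsilon$. By linearity of the mean,

$$\rho\,\mathbb EW\ge\bigl(c\sqrt J\,K^{3/4}-J\bigr)/\varepsilon\ge c\Lambda/\varepsilon.$$

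*Step 3: reduction of the upper bound to $\lceil n\rceil$ rows.* By Lemma 1 we may assume $\varepsilon^2R\ge C_0$, for a large constant $C_0$ fixed in Step 4. Now let $N=\lceil n\rceil$ and

$$\Gamma(X)=\max_{0\le x_0\le\dots\le x_{N-1}\le X}\ \sum_{k<N}p^k\sum_{i<x_k}\eta_{kR+i}.$$

Divide the rows of a path into blocks of $N$. In block $r$ the path is at most $X=x_{(r+1)N}$. The drift in block $r+1$ costs at least $\varepsilon p^{rN}p^N(1-p^N)X$, and $p^N(1-p^N)\ge1/10$. The blocks have the same law, and $\sum_rp^{rN}\le2$. So (7) gives

$$\rho\,\mathbb EW\le2\,\mathbb E\sup_{X\ge0}\bigl(\Gamma(X)-\varepsilon X/10\bigr).\tag{10}$$

*Step 4: the mean of $\Gamma$.* Let $J=\lceil\Lambda\rceil$, $h=\lceil C_0/\varepsilon^2\rceil\le R$ and $X_0=Jh$. Cut the columns into $J$ strips of width $h$. Cut the $N$ rows into at most $J$ groups of size at most $\lceil N/J\rceil\le Cn/J$. A staircase covers at most $2J$ of the resulting boxes partly.

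In each strip, the fully covered boxes form a final segment of rows. By Doob's inequality, the best such segment contributes at most $C\sqrt h$ in mean.

By contraction and Lemma 6, the best staircase in one box has mean at most

$$C\sqrt{h/J}\,\sqrt\Lambda\,\log^{3/4}C_0\le C\sqrt h\,\log^{3/4}C_0.$$

Taking the largest of the at most $J^2$ boxes adds at most $C\sqrt{h/J}\log(2J)\le C\sqrt h$. This follows from (8) with $\tau=c\sqrt{J/h}$, which is allowed because $J\le Ch$. Thus $\mathbb E\Gamma(X_0)\le CJ\sqrt h\log^{3/4}C_0$. We fix $C_0$ so large that this is at most $\varepsilon X_0/40$.

Splitting a path into $\min(x_k,X)$ and $(x_k-X)^+$ shows that $\mathbb E\Gamma$ is subadditive. Hence $\mathbb E\Gamma(X_i)\le\varepsilon X_i/40$ for all $X_i=2^iX_0$.

*Step 5: the fluctuations of $\Gamma$.* Since $\Gamma$ is nondecreasing, the supremum in (10) is at most

$$\Gamma(X_0)+\sum_{i\ge1}\bigl(\Gamma(X_i)-\mathbb E\Gamma(X_i)-\varepsilon X_i/40\bigr)^+.$$

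The first term has mean at most $C\Lambda/\varepsilon$. Each $\eta$-variable occurs in at most $\mu_i=\min(N,\lceil X_i/R\rceil)$ of the $NX_i$ cells of $\Gamma(X_i)$. Apply (8) with $\tau=\varepsilon/(640\mu_i)$, and use $y^+\le e^{\tau y}/\tau$. The $i$th term then has mean at most

$$\frac{C\mu_i}\varepsilon\,e^{-c\varepsilon^2X_i/\mu_i}.$$

The terms with $X_i\le R$ have $\mu_i=1$ and sum to at most $C/\varepsilon$. For $R<X_i\le NR$, we have $X_i/\mu_i\ge R/2$, and the $\mu_i$ sum to at most $4N$. For $X_i>NR$, the ratio $X_i/\mu_i$ exceeds $R$ and doubles at each step. These last two ranges contribute at most $C(n/\varepsilon)e^{-c\varepsilon^2R}$. ∎

The ratio of the IF mean $n\rho p/\varepsilon$ to the true mean is therefore of order 1 when $R\le\varepsilon^{-2}$. It is of order $n/\Lambda$ when $R\ge C\varepsilon^{-2}\log n$.

### C. Delay Violation Probability

The errors of a packet are independent of its wait. For a target of $d$ slots, the total delay $D$ satisfies

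$$\mathbb P(D>d)=\sum_{k\ge0}qp^k\,\mathbb P(W>d-1-\zeta-kR).$$

Lemma 1 thus justifies the substitution of the IF tail made in [1]. Summed over all integers $d\ge0$, the excess of the DVP over its value without queueing is exactly $\mathbb EW$. Theorem 2 bounds this excess from both sides.

For long RTTs the service delay dominates the DVP. The exponential gain of Theorem 1 concerns the wait and the backlog, and does not carry over to the DVP itself.

## V. HARQ: Two Transmission Attempts

Now let a first attempt fail with probability $p_1\in(0,1)$. A second attempt follows $R$ slots later and fails with conditional probability $p_2$. A packet that fails twice is discarded and counts as a violation. The system is stable when $f(1+p_1)<1$.

### A. Queueing Model

Let $U_t$ indicate a first transmission in slot $t$. Then (1) holds with $F_t=U_{t-R}E_t$ and $E_t\sim\mathrm{Bernoulli}(p_1)$. Put $\phi=fp_1$ and $r=f\phi/((1-f)(1-\phi))<1$.

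**Lemma 8.** In the stationary system, $Q_t,U_t,\dots,U_{t-R+1}$ are independent. Each $U_i$ is Bernoulli($f$), and $\mathbb P(Q_t=y)=\pi_y:=(1-r)r^y$.

*Proof.* Suppose this holds at time $t-1$. Then $F_t$ is Bernoulli($\phi$), and $F_t$, $A_t$, $Q_{t-1}$ and $U_{t-1},\dots,U_{t-R+1}$ are independent. Hence

$$\mathbb P(Q_t=y,U_t=1)=(1-\phi)\bigl[f\pi_y+(1-f)\pi_{y+1}\bigr]=f\pi_y,\qquad y\ge0,$$

$$\mathbb P(Q_t=y,U_t=0)=\phi\bigl[(1-f)\pi_y+f\pi_{y-1}\bigr]=(1-f)\pi_y,\qquad y\ge1.$$

Also $\mathbb P(Q_t=0,U_t=0)=(1-f)\pi_0$. So the product law is invariant. It is the only invariant law, because the empty state can be reached from every state. ∎

### B. Wait Delay and Delay Violation Probability

**Theorem 3.** For HARQ with two attempts and $f(1+p_1)<1$, and for every $R\ge1$ and integer $j$,

$$\mathbb P(W>j)=\Phi(j):=\min\Bigl\{1,\Bigl(\frac{fp_1}{1-f}\Bigr)^{j+1}\Bigr\}.$$

The DVP for a target of $d$ slots is

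$$(1-p_1)\,\Phi(d-1-\zeta)+p_1(1-p_2)\,\Phi(d-1-\zeta-R)+p_1p_2.$$

*Proof.* Identity (2) holds as before, and it determines the law of $W$ from that of $Q$. The tail $r^y$ corresponds to the tail $a(1/r)^{-j-1}$, and $a(1/r)=(1-f)/\phi$. Conditioning on the outcomes of the packet's own attempts gives the DVP. ∎

This insensitivity does not extend to a finite limit of $M\ge3$ attempts with $p_1p_2>0$. For $R=1$, we then have $\mathbb P(W>1)\ge fp_1p_2$. For $R\ge2$, the event $W>1$ needs two earlier packets in the system. Comparison with a single server of service time $MR$ shows that its probability is $O(f^2)$ as $f\to0$.

## VI. Numerical Evaluation

The table evaluates (4) at $f=1/3$, the default arrival probability of [1]. The entries come from the formulas and not from simulation.

| $p$ | IF ratio $\lambda$ | $\sigma$ | $\gamma$ | $j_*/R$ | Equation for $w$ |
|---|---|---|---|---|---|
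| 0.1 | 0.150 | 0.064 | 0.617 | 0.57 | $\Pi(w)=w$ |
| 0.3 | 0.450 | 0.274 | 0.757 | 0.56 | quadratic |
| 0.5 | 0.750 | 0.610 | 0.915 | 0.43 | quadratic |

Both regimes of $\sigma$ occur at ordinary error rates. On the exponential scale, the tail decays with ratio $\sigma$ for about half a round trip. It then runs parallel to the IF tail, lower by the factor $\gamma^R$. We have not optimised the constants in Theorems 1 and 2, so the table describes exponents and does not give guarantees at a particular small $R$.

## VII. Conclusion

We determined how feedback latency changes the wait delay of persistent ARQ under Bernoulli arrivals. The tail has two explicit exponents, and the switch between them occurs at a fixed fraction of the RTT. At loads of at least one half, a sufficiently long RTT replaces the factor $1/(1-p)$ in the mean by a power of a logarithm. With two attempts, the RTT has no effect on the wait. The corresponding exponents for HARQ with a finite limit of three or more attempts remain open, as does the exact subexponential factor in Theorem 1.

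## References

[1] V. N. Moothedath, S. Seo, N. Petreska, B. Kloiber, and J. Gross, "Delay analysis of 5G HARQ in the presence of decoding and feedback latencies," arXiv:2502.08789, 2025.

[2] S. Seo, V. N. Moothedath, N. Mehrnia, N. Petreska, B. Kloiber, and J. Gross, "Delay violation probability modeling for 5G systems with HARQ operation," arXiv:2607.06169, 2026.

[3] A. G. Konheim, "A queueing analysis of two ARQ protocols," *IEEE Trans. Commun.*, vol. 28, 1980.

[4] M. E. Anagnostou and E. N. Protonotarios, "Performance analysis of the selective repeat ARQ protocol," *IEEE Trans. Commun.*, vol. 34, 1986.

[5] L. Badia, M. Rossi, and M. Zorzi, "SR ARQ packet delay statistics on Markov channels in the presence of variable arrival rate," *IEEE Trans. Wireless Commun.*, vol. 5, 2006.

[6] J. G. Kim and M. Krunz, "Delay analysis of selective repeat ARQ for a Markovian source over a wireless channel," *IEEE Trans. Veh. Technol.*, vol. 49, 2000.

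[7] P. W. Shor, "The average-case analysis of some on-line algorithms for bin packing," *Combinatorica*, vol. 6, 1986.

[8] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[9] W. T. Rhee and M. Talagrand, "Exact bounds for the stochastic upward matching problem," *Trans. Amer. Math. Soc.*, vol. 307, 1988.

[10] E. G. Coffman, Jr. and P. W. Shor, "A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound," *SIAM J. Discrete Math.*, vol. 4, 1991.

[11] M. A. Bender, B. C. Kuszmaul, and W. Kuszmaul, "Linear probing revisited: Tombstones mark the demise of primary clustering," in *Proc. IEEE FOCS*, 2021.

[12] M. Braverman and W. Kuszmaul, "Tight analyses of ordered and unordered linear probing," in *Proc. IEEE FOCS*, 2024; arXiv:2501.11582.

[13] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, vol. 24, 1976.

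[14] R. Haji and G. F. Newell, "A relation between stationary queue and waiting time distributions," *J. Appl. Probab.*, vol. 8, 1971.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
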